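# The Prize-Collecting Generalized Steiner Tree Problem: Lower Bounds via Subdivided Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi and Jain rounded the natural LP for the prize-collecting generalized Steiner tree problem. For every $\beta>1$, their method loses a factor $\beta$ on the penalties and a factor $h(\beta)=2\beta\ln\frac{\beta}{\beta-1}$ on the edges. We show that this trade-off has the right order along its whole length. Even on planar graphs, every rounding with penalty factor $\beta$ has edge factor at least $2+\frac14(h(\beta)-2)$. Hence, relative to this LP, no constant penalty factor permits edge factor 2, and no constant edge factor permits penalty factor 1. On series-parallel graphs we determine the optimal trade-off exactly.

We also prove a bound that does not depend on the LP. The problem is NP-hard to approximate within any constant factor below $16/15$, even on planar graphs of treewidth three. The best earlier explicit bound we know of is $96/95$, for general graphs.

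## 1 Introduction

Imagine a utility that has to link certain pairs of its sites. It can dig trenches, which any number of pairs may share, or it can lease a private line for a pair. Trenches and leases are paid from different budgets, so the planner may accept a large overrun on one budget to protect the other. We ask how much overrun is unavoidable.

This is the *prize-collecting generalized Steiner tree (PCGST)* problem, also called prize-collecting Steiner forest. The input is a graph $G=(V,E)$ with edge costs $c_e\ge0$ and a penalty $\pi_{uv}\ge0$ for each pair of vertices. For $F\subseteq E$, let $\pi(F)$ be the total penalty of the pairs that $F$ leaves unconnected. The goal is to minimize $c(F)+\pi(F)$. The natural relaxation is

$$
\begin{aligned}
\mathrm{LP}=\min\quad & c\cdot x+\pi\cdot z && &&(1)\\
\text{subject to}\quad & x(\delta(S))+z_{uv}\ge1 && \forall S\subset V,\ u\in S,\ v\notin S\\
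& x,z\ge0 .
\end{aligned}
$$

We call $(\alpha,\beta)$ *attainable* on a class of graphs if, for every instance on such a graph and every feasible $(x,z)$, some $F$ satisfies

$$c(F)+\pi(F)\le \alpha\,c\cdot x+\beta\,\pi\cdot z .$$

No bound on running time is imposed. For $\beta\ge1$, let $\alpha(\beta)$ be the infimum of the $\alpha$ for which $(\alpha,\beta)$ is attainable on all graphs. Define $\alpha_{\rm pl}(\beta)$ and $\alpha_{\rm sp}(\beta)$ in the same way for planar and series-parallel graphs. Then $\alpha_{\rm sp}\le\alpha_{\rm pl}\le\alpha$.

### 1.1 Related work

When all pairs share a root, Goemans and Williamson [8] attain $(2,1)$. For general pairs, Hajiaghayi and Jain [9] give a primal-dual 3-approximation. Using a random threshold, an idea they credit to Goemans, they also prove

$$\alpha(\beta)\le h(\beta):=2\beta\ln\frac{\beta}{\beta-1}.$$

Balancing the two factors gives their ratio 2.54. They ask for a primal-dual algorithm with a better factor, ideally two. They also ask for a constant-factor algorithm that loses nothing on the penalties. Ahmadi et al. [1] later obtained factor 2 against the integral optimum.

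The work closest to ours is that of Könemann, Olver, Pashkovich, Ravi, Swamy and Vygen [12]. They prove that LP 1 has integrality gap at least $9/4$ and that $\alpha(1)\ge4$. They leave open whether $\alpha(1)$ is finite. Their bounds on the edge factor never exceed 4, and give nothing above 2 once $\beta\ge3$.

As for hardness, PCGST inherits the $96/95$ bound of Chlebík and Chlebíková [5] for Steiner tree. Bateni, Hajiaghayi and Marx show that PCGST is APX-hard on series-parallel graphs [3]. They also show that the problem without penalties has an approximation scheme on planar graphs and on graphs of bounded treewidth [2].

### 1.2 Our results

We prove that for every $\beta>1$,

$$2+\tfrac14\,(h(\beta)-2)\ \le\ \alpha_{\rm pl}(\beta)\ \le\ \alpha(\beta)\ \le\ h(\beta).$$

Thus $\alpha(\beta)=2+\Theta(1/\beta)$ as $\beta\to\infty$, and $\alpha(\beta)=\Theta(\log\frac1{\beta-1})$ as $\beta\to1$. One consequence is that the factor 2 of Steiner forest is lost even when penalties are almost forgiven. For every $\epsilon>0$ there is a planar instance in which every $F$ has $c(F)+\epsilon\,\pi(F)>2\,\mathrm{LP}$.

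On series-parallel graphs we find the whole curve:

$$\alpha_{\rm sp}(\beta)=s(\beta):=\sup_{j=0,1,2,\dots}\big\{(j+2)\beta-2^{j+1}(\beta-1)\big\}.$$

So the integrality gap on these graphs is exactly 2, and yet $\alpha_{\rm sp}(1)=\infty$. We do not improve the bound $9/4$ on the ordinary integrality gap in general graphs.

Finally, we show that PCGST is NP-hard to approximate within any constant factor below $16/15$, even on planar graphs of treewidth three.

All our constructions spread terminals along subdivided edges, so that reaching the terminals on an edge costs nearly as much as buying it. We take this device from [12], together with the idea of gluing copies of a graph into a deep tree. Their argument handles one graph family with two levels of connectivity. Ours finds a single copy on which all levels are enforced at once, and it applies to any rooted LP solution. The hardness proof combines subdivided edges with an encoding of a parity equation in $K_4$.

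## 2 Preliminary Definitions

Graphs are undirected and may have parallel edges. *Series-parallel* means having no $K_4$ minor. To *glue* two disjoint graphs is to identify a vertex of one with a vertex of the other. The planar graphs and the series-parallel graphs are each closed under gluing.

We regard $x\ge0$ as a vector of capacities. Let $\kappa(u,v)$ be the smaller of 1 and the capacity of a minimum $u$–$v$ cut, with $\kappa(u,u)=1$. Then $(x,z)$ is feasible exactly when $z\ge1-\kappa$. We also have $\kappa(u,w)\ge\min\{\kappa(u,v),\kappa(v,w)\}$.

Given a root $r$, put $V_\lambda=\{v:\kappa(r,v)\ge\lambda\}$ for $0<\lambda\le1$. Let $\mathrm{st}(U)$ be the minimum cost of a tree containing $U$.

Fix an integer $L\ge3$. A *track* of cost $\gamma$ and capacity $\xi$ is a path of $L$ edges, each of cost $\gamma/L$ and capacity $\xi$, whose $L-1$ inner vertices have degree two. A subgraph that joins every inner vertex to an end of the track omits at most one of its edges.

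## 3 From Steiner trees to integrality gaps using copies

We start with a standard use of Farkas' lemma (see [4] and [12, Theorem 8]).

**Lemma 1** *The pair $(\alpha,\beta)$ is attainable on a class if and only if, for every graph in the class and every $x\ge0$, there is a random edge set $F$ such that, for all edges $e$ and vertices $u,v$,*

$$\Pr[e\in F]\le\alpha x_e,\qquad \Pr[F\text{ does not connect }u\text{ and }v]\le\beta\,(1-\kappa(u,v)).$$

**Proof :** If such an $F$ exists, take expectations and use $z\ge1-\kappa$.

For the converse, represent each edge set by the 0/1 vector of its edges and its unconnected pairs. Suppose $(\alpha x,\beta(1-\kappa))$ dominates no convex combination of these vectors. Then some nonnegative $(c,\pi)$ has a smaller inner product with it than with any of them. The instance $(c,\pi)$ and the feasible point $(x,1-\kappa)$ show that $(\alpha,\beta)$ is not attainable. □

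**Lemma 2** *Replace an edge $e=uv$ by parallel tracks of total capacity $x_e$. Then $\kappa$ is unchanged on the old vertices. If $u,v\in V_\lambda$, the inner vertices of each new track of capacity at least $\lambda/2$ also lie in $V_\lambda$.*

**Proof :** The cheapest extension of a cut to the new vertices crosses each track once if the cut separates $u$ from $v$, and crosses none otherwise. This proves the first claim. For the second, a cut that separates an inner vertex from $r$ either separates $u$ or $v$ from $r$, or crosses that track twice. □

The next theorem is our main tool. It bounds the edge factor of every rounding from below by the expected cost of an optimal Steiner tree on $V_\lambda$, for a uniformly random threshold $\lambda\in[1-1/\beta,1]$.

**Theorem 3** *Let $\beta\ge1$, and let $(\alpha,\beta)$ be attainable on a class closed under gluing. Then for every connected graph $G$ in the class, every root $r$, and all $c,x\ge0$,*

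$$\alpha\;c\cdot x\ \ge\ \beta\int_{1-1/\beta}^1\mathrm{st}(V_\lambda)\,d\lambda .$$

Put $a=1-1/\beta$. Let $1=\lambda_1>\dots>\lambda_m$ be the values of $\kappa(r,\cdot)$ that exceed $a$, and define

$$U_0=\{r\},\qquad U_i=V_{\lambda_i},\qquad q_i=1-\beta(1-\lambda_i)=\beta(\lambda_i-a).$$

Fix $\epsilon>0$. Let $n=|V|$, $N=\lceil n/\epsilon\rceil$, $D_0=0$ and $D_i=N(D_{i-1}+1)$.

We build a graph $H$ as follows. For each word $w$ of length at most $D_m$ over the alphabet $V\setminus\{r\}$, take a copy $G_w$ of $G$ with the same capacities, and call its root $r_w$. Identify $r_{wv}$ with the vertex $v$ of $G_w$.

The graph $H$ is in the class, so Lemma 1 gives a random edge set $F$ in $H$. Call a word $w$ *$i$-good* if, with probability at least $q_i-\epsilon$, the edges of $F$ in $G_w$ connect all of that copy of $U_i$.

**Lemma 4** *Let $0\le i\le m$ and $|w|\le D_m-D_i$. Then $w$ can be extended by at most $D_i$ letters of $U_i\setminus\{r\}$ to a word that is $j$-good for all $1\le j\le i$.*

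**Proof :** We use induction on $i$. There is nothing to prove for $i=0$.

For an extension $w'$ of $w$, let $p(w')$ be the probability that $F$ connects $r_w$ and $r_{w'}$. The copies are glued in a tree. So $F$ connects $r_w$ to $r_{w'v}$ exactly when it connects $r_w$ to $r_{w'}$ and also connects the root of $G_{w'}$ to $v$ inside $G_{w'}$. In particular, appending letters never increases $p$. If all appended letters lie in $U_i$, then $\kappa(r_w,r_{w'})\ge\lambda_i$, and hence $p(w')\ge q_i$.

Start from $w$ and run at most $N$ rounds. In each round, use the induction hypothesis to append at most $D_{i-1}$ letters of $U_{i-1}\setminus\{r\}\subseteq U_i$. The resulting word $w'$ is $j$-good for all $j<i$. If it is also $i$-good, stop.

Otherwise, since $p(w')\ge q_i$, with probability more than $\epsilon$ the set $F$ connects $r_w$ to $r_{w'}$ but fails to connect $U_i$ in $G_{w'}$. By the union bound, some $v\in U_i\setminus\{r\}$ has

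$$p(w'v)<p(w')-\epsilon/n .$$

Append $v$ and begin the next round.

Each round appends at most $D_{i-1}+1$ letters. So every round starts from a word of length at most $D_m-D_{i-1}-1$, and all the steps above are available. If all $N$ rounds failed, $p$ would become negative. Hence we stop, having appended at most $D_i$ letters. □

**Proof of Theorem 3 :** Apply Lemma 4 to the empty word with $i=m$. We obtain a word $w$ that is $i$-good for every $i$.

Let $A_i$ be the event that $F$ connects $U_i$ in $G_w$. Then $A_1\supseteq\dots\supseteq A_m$. So the edges of $F$ in $G_w$ cost at least $\sum_i(\mathrm{st}(U_i)-\mathrm{st}(U_{i-1}))\mathbf 1_{A_i}$, and each coefficient is nonnegative. Taking expectations gives

$$\alpha\;c\cdot x\ \ge\ \sum_{i=1}^m\big(\beta(\lambda_i-a)-\epsilon\big)\big(\mathrm{st}(U_i)-\mathrm{st}(U_{i-1})\big)
=\beta\int_a^1\mathrm{st}(V_\lambda)\,d\lambda-\epsilon\,\mathrm{st}(U_m).$$

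Now let $\epsilon\to0$. □

## 4 A planar example

When $\beta$ is large, Theorem 3 sees only levels close to 1. We therefore need tracks of capacity close to $1/2$ that form many cycles. A few light edges will raise both the cut around a vertex and the cut around a cycle to 1.

Fix integers $k,n\ge3$ and take disjoint $k$-cycles $C_1,\dots,C_n$, indexed modulo $n$. Their edges are *heavy* and have capacity $\frac{k-1}{2k}$.

Give the $j$th vertex of each cycle two ports, numbered $2j-1$ and $2j$. For $t=1,\dots,k$, join port $k+t$ of $C_i$ to port $k+1-t$ of $C_{i+1}$ by a *light* edge of capacity $\frac1{2k}$. These $k$ edges form a *junction*, of total capacity $1/2$.

The graph is planar. To draw it, place the cycles around a ring, with ports $1,\dots,k$ facing the previous cycle and the other ports facing the next.

**Lemma 5** *Every cut of this graph has capacity at least 1.*

**Proof :** A cut that splits no cycle contains two junctions. A cut that splits two cycles contains four heavy edges, of total capacity $2(k-1)/k\ge1$.

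Suppose exactly one cycle is split. Its heavy edges contribute at least $1-1/k$. If the other cycles are not all on one side, the cut also contains a junction. If they are all on one side, some vertex of the split cycle lies on the opposite side, and its two light edges contribute $1/k$. □

**Theorem 6** *For every $\beta\ge1$ and every integer $k\ge\max\{3,\beta\}$,*

$$\alpha_{\rm pl}(\beta)\ \ge\ 2+\frac2k\Big(1-\frac\beta k\Big).$$

**Proof :** Replace each edge by a track of cost 1 and the same capacity. Then $c\cdot x=nk/2$. Take an original vertex as the root.

By Lemmas 2 and 5, all $nk$ original vertices lie in $V_1$. So $\mathrm{st}(V_\lambda)\ge nk-1$ for every $\lambda$.

For $\lambda\le1-1/k$, the set $V_\lambda$ also contains the inner vertices of all heavy tracks. A tree containing $V_\lambda$ then omits at most one edge of each heavy track. To join the cycles, it must also contain $n-1$ entire light tracks. Theorem 3 now gives

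$$\alpha_{\rm pl}(\beta)\,\frac{nk}2\ \ge\ \frac\beta k\,(nk-1)+\Big(1-\frac\beta k\Big)\Big(nk\big(1-\tfrac1L\big)+n-1\Big).$$

Divide by $nk/2$ and let $n,L\to\infty$. □

When $2\beta$ is an integer greater than 2, the choice $k=2\beta$ gives $\alpha_{\rm pl}(\beta)\ge2+\frac1{2\beta}$. For comparison, $h(\beta)=2+\frac1\beta+O(\beta^{-2})$.

## 5 Series-parallel graphs

**Theorem 7** *For every $\beta\ge1$ we have $\alpha_{\rm sp}(\beta)=s(\beta)$.*

The proof uses two lemmas. The first is based on a variant of the diamond graphs of Imase and Waxman [11].

**Lemma 8** *For every $\beta\ge1$ we have $\alpha_{\rm sp}(\beta)\ge s(\beta)$.*

**Proof :** Let $G_0$ be a cycle through $r$ with $L$ edges, each of cost $1/L$ and capacity $1/2$. To obtain $G_{i+1}$ from $G_i$, replace every edge by two parallel tracks, each with the cost of that edge and half its capacity. Then $G_i$ is series-parallel, its total cost is $2^i$, its edges have capacity $2^{-i-1}$, and $c\cdot x=1/2$.

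Fix $j\ge0$ and work in $G_j$. By Lemma 2 and induction, $V(G_i)\subseteq V_{2^{-i}}$ for all $i\le j$.

Each edge of $G_i$ has become a two-terminal network whose ends are at distance equal to the cost of that edge. So a tree containing $V(G_i)$ costs at least as much as a minimum spanning tree of $G_i$. A spanning tree omits at most one edge from each track created at step $i$, or one edge of the cycle if $i=0$. Therefore

$$\mathrm{st}(V_\lambda)\ge(1-1/L)\,2^i\qquad\text{for }\lambda\le2^{-i}\text{ and }i\le j .$$

Put $a=1-1/\beta$. Let $f(\lambda)=2^{i+1}$ on $(2^{-i-1},2^{-i}]$ for $i<j$, and let $f(\lambda)=2^{j+1}$ on $(0,2^{-j}]$. Theorem 3, with $L\to\infty$, gives $\alpha_{\rm sp}(\beta)\ge\beta\int_a^1f$.

We have $\int_{2^{-j}}^1f=j$. Also $f\le2^{j+1}$ everywhere, with equality on $(0,2^{-j}]$. Whichever side of $2^{-j}$ the point $a$ lies on, it follows that

$$\beta\int_a^1f\ \ge\ \beta\big(j+2^{j+1}(2^{-j}-a)\big)=(j+2)\beta-2^{j+1}(\beta-1).\qquad\square$$

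**Lemma 9** *Let $G$ be series-parallel, $x\ge0$ and $0<t\le1$. There are random edge sets $F_\lambda$, for $\lambda\in(t/2,t]$, such that $F_\lambda$ always connects every pair with $\kappa\ge\lambda$, and*

$$\int_{t/2}^t\Pr[e\in F_\lambda]\,d\lambda\le x_e\qquad\text{for every edge }e.$$

**Proof :** See Appendix A. □

**Proof of Theorem 7 :** Lemma 8 gives the lower bound. It also settles $\beta=1$, since $s(1)=\infty$.

Let $\beta>1$, and choose $j\ge0$ so that $a=1-1/\beta$ lies in $[2^{-j-1},2^{-j}]$. Apply Lemma 9 with $t=1,\frac12,\dots,2^{-j}$. Put $\theta=2-2^{j+1}a\in[0,1]$.

Draw $\lambda$ with density $\beta$ on $(2^{-j},1]$ and density $\theta\beta$ on $(2^{-j-1},2^{-j}]$. The total mass is $\beta(1-a)=1$. Output $F_\lambda$.

A pair is left unconnected only if $\lambda>\kappa$, which has probability at most $\beta(1-\kappa)$. An edge $e$ is used with probability at most

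$$\beta(j+\theta)\,x_e=\big((j+2)\beta-2^{j+1}(\beta-1)\big)x_e\le s(\beta)\,x_e .$$

Lemma 1 completes the proof. □

We have $s\ge2$ everywhere and $s(2)=2$. So the integrality gap of LP 1 on series-parallel graphs is exactly 2.

## 6 Analysis of the trade-off

We now compare the two examples with the rounding of [9].

**Theorem 10** *For every $\beta>1$,*

$$2+\tfrac14(h(\beta)-2)\le\alpha_{\rm pl}(\beta)\le\alpha(\beta)\le h(\beta).$$

**Proof :** The last inequality is from [9, Section 7], where the parameter called $\beta$ is the reciprocal of ours.

The expansion $h(\beta)=\sum_{i\ge0}\frac{2}{i+1}\beta^{-i}$ shows that $h(\beta)$ and $\beta(h(\beta)-2)$ are both decreasing. We use the values $3.29<h(3/2)<3.3$ and $h(5/3)<3.06$.

*Case $\beta\le3/2$.* On $[2^{-j-1},2^{-j}]$, the line $j+2-2^{j+1}a$ is a chord of the convex function $\log_2(1/a)$. Taking $a=1-1/\beta$ gives

$$s(\beta)\ge\beta\log_2\frac\beta{\beta-1}\ge0.72\,h(\beta).$$

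This is at least $2+\frac14(h(\beta)-2)$ because $h(\beta)>3.29$.

*Case $3/2\le\beta\le5/3$.* The term $j=1$ gives $s(\beta)\ge4-\beta\ge2+\frac13$, while $\frac14(h(\beta)-2)<0.325$.

*Case $\beta\ge5/3$.* Take $k=\lceil2\beta\rceil$ and $\rho=\beta/k$, so that $\frac5{13}\le\rho\le\frac12$. Theorem 6 gives

$$\beta(\alpha_{\rm pl}(\beta)-2)\ge2\rho(1-\rho)\ge\tfrac{80}{169}>0.47,$$

while $\frac14\beta(h(\beta)-2)<0.45$. □

**Corollary 11**

*(a) For every $\epsilon>0$ there is a planar instance in which every $F$ has $c(F)+\epsilon\,\pi(F)>2\,\mathrm{LP}$.*

*(b) For every $\alpha>0$ there is a series-parallel instance in which every $F$ has $c(F)+\alpha\,\pi(F)>\alpha\,\mathrm{LP}$.*

**Proof :** If $(\alpha,\beta)$ is not attainable, take an instance that shows this and multiply its penalties by $\beta/\alpha$. In the new instance every $F$ has $c(F)+\frac\alpha\beta\pi(F)>\alpha\,\mathrm{LP}$.

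For (a) we may assume $\epsilon<2$, and we use the pair $(2,2/\epsilon)$ with Theorem 10. For (b) we use $(\alpha,1)$ with Lemma 8. □

The reformulated dual LPs of [9], including the partition LP of its Appendix B, have the same value as LP 1. So Corollary 11 also limits every primal-dual analysis that uses one of them as its only lower bound.

## 7 Hardness of approximation

**Theorem 12** *For every $\epsilon>0$, it is NP-hard to approximate PCGST within $\frac{16}{15}-\epsilon$, even on planar graphs of treewidth three.*

Consider a system of $m$ linear equations over $\mathbb F_2$, each in exactly three distinct variables. Let $\nu$ be the least number of equations violated by an assignment. Håstad [10] proved that, for every $\eta>0$, it is NP-hard to distinguish $\nu\le\eta m$ from $\nu\ge(\frac12-\eta)m$.

A *literal* is a statement $y=b$, where $y$ is a variable and $b\in\{0,1\}$. An equation has four satisfying assignments to its three variables, and any two of them share exactly one literal. Form a $K_4$ on these four assignments, and label each edge with the literal that its ends share. Each of the six literals labels exactly one edge. This labeling has two properties.

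- If an assignment satisfies the equation, its three literals label the star at that assignment.
- If it violates the equation, its complement satisfies it. The three false literals then label a star, and the three true literals label the triangle on the other vertices.

The graph has a root $r$ and the following parts. As in [3], two parallel routes represent a choice, and pairs test that choice.

- For each variable $y$, occurring in $d_y$ equations, there is a vertex $t_y$. It is joined to $r$ by two tracks $P_{y=0}$ and $P_{y=1}$, each of cost $d_y/2$.
- For each equation there is a copy of its $K_4$, with one vertex identified with $r$. Every edge is replaced by a track $Q$ of cost 1, which keeps its label $\ell(Q)$.

This graph is obtained by gluing cycles and subdivisions of $K_4$ at $r$. It is therefore planar and has treewidth three. Its edges cost $9m$ in total.

Two kinds of pairs have positive penalty.

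- Every end of a track, other than $r$, is paired with $r$ at penalty $10m$. We call these pairs *mandatory*. An optimal solution connects them all, since buying the whole graph is cheaper than one such penalty.
- For every equation track $Q$, each inner vertex of $Q$ is paired with each inner vertex of $P_{\ell(Q)}$ at penalty $1/(L-1)^2$. These penalties total 1 for each $Q$.

**Lemma 13** *The optimum of this instance satisfies*

$$\Big(1-\frac1L\Big)\Big(\frac{15}2m+\nu\Big)\le\mathrm{OPT}\le\frac{15}2m+\nu .$$

**Proof :** Take an assignment that violates $\nu$ equations. Buy the variable tracks of its true literals, at cost $\frac32m$. Buy the equation tracks with true labels, at cost $3m$. Buy one more track in each violated equation. All mandatory pairs are now connected. Penalties arise only from the $3m$ tracks with false labels. This proves the upper bound.

For the lower bound, let $F$ be optimal. For each track $P$ of either kind, let $f(P)$ be the fraction of its inner vertices that $F$ connects to $r$. Root a spanning tree of the component of $r$ at $r$. Each such inner vertex has its own parent edge, which lies in $P$. So $F$ spends at least $(1-1/L)\,c(P)f(P)$ on $P$.

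The vertex $r$ separates the inner vertices of $Q$ from those of $P_{\ell(Q)}$. Hence the penalty paid for $Q$ is $1-f(Q)f(P_{\ell(Q)})$. It follows that $\mathrm{OPT}\ge(1-1/L)\,\Phi(f)$, where

$$\Phi(f)=\sum_y\frac{d_y}2\big(f(P_{y=0})+f(P_{y=1})\big)+\sum_Q\big(f(Q)+1-f(Q)f(P_{\ell(Q)})\big).$$

Select each track $P$ independently with probability $f(P)$. Since $\Phi$ is multilinear, $\Phi(f)$ is the expected value of $\Phi$ on the indicator vector of the selection. It suffices to show that every possible selection has value at least $\frac{15}2m+\nu$.

A track contained in $F$ has $f=1$, so it is always selected. Because $F$ connects the mandatory pairs, each variable has a selected track, and the selected tracks of each equation connect its $K_4$.

Call a variable *double* if both its tracks are selected. Assign every other variable the value of its selected track. Let $T$ be the number of equations containing a double variable, and let $B$ be the number of other equations that are violated.

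The first sum in $\Phi$ is at least $\frac32m+\frac12T$.

Each of the $6m$ terms of the second sum is at least 1. A term equals 2 when $Q$ is selected and $P_{\ell(Q)}$ is not. In each of the $B$ violated equations the true literals label a triangle, so some track with a false label must be selected. The second sum is therefore at least $6m+B$.

Finally, give the double variables independent uniform values. The expected number of violated equations is $B+\frac12T$, so $B+\frac12T\ge\nu$. Adding the two sums proves the claim. □

**Proof of Theorem 12 :** For fixed $L$ the construction takes polynomial time. By Lemma 13, it is NP-hard to distinguish

$$\mathrm{OPT}\le\Big(\frac{15}2+\eta\Big)m\qquad\text{from}\qquad\mathrm{OPT}\ge\Big(1-\frac1L\Big)(8-\eta)\,m .$$

The ratio of the two bounds tends to $16/15$ as $\eta\to0$ and $L\to\infty$. □

## 8 Discussion and open problems

The exact integrality gap of LP 1 remains open. By Theorem 3, it would exceed $9/4$ if a single rooted graph satisfied

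$$\int_{5/9}^1\mathrm{st}(V_\lambda)\,d\lambda>c\cdot x .$$

We have not found such a graph. The ratio of the two sides tends to 1 for the subdivided cubic graphs of [12], and our estimate for the example of Section 4 gives $74/75$ at $k=5$. Sums of Steiner tree costs over connectivity levels also appear in the tree heuristic of Goemans and Bertsimas [7].

The leading constants at the two ends of the curve are also unknown. As $\beta\to\infty$, the quantity $\beta(\alpha(\beta)-2)$ lies asymptotically between $1/2$ and 1. As $\beta\to1$, the quantity $\alpha(\beta)/\ln\frac1{\beta-1}$ lies asymptotically between $1/\ln2$ and 2.

We have no reason to think that $16/15$ is optimal. Graphs of bounded treewidth are a natural place to look for the true threshold, since there the hardness of approximation comes entirely from the penalties.

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi, *2-approximation for prize-collecting Steiner forest*, in Proceedings of SODA, 2024. arXiv:2309.05172.

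[2] M. Bateni, M. Hajiaghayi, and D. Marx, *Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth*, J. ACM, 58 (2011). arXiv:0911.5143.

[3] M. Bateni, M. Hajiaghayi, and D. Marx, *Prize-collecting network design on planar graphs*, arXiv:1006.4339, 2010.

[4] R. Carr and S. Vempala, *Randomized metarounding*, Random Structures Algorithms, 20 (2002), pp. 343–352.

[5] M. Chlebík and J. Chlebíková, *The Steiner tree problem on graphs: inapproximability results*, Theoret. Comput. Sci., 406 (2008), pp. 207–214.

[6] G. A. Dirac, *A property of 4-chromatic graphs and some remarks on critical graphs*, J. London Math. Soc., 27 (1952), pp. 85–92.

[7] M. X. Goemans and D. J. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Math. Programming, 60 (1993), pp. 145–166.

[8] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995), pp. 296–317.

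[9] M. Hajiaghayi and K. Jain, *The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema*, in Proceedings of SODA, 2006, pp. 631–640.

[10] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[11] M. Imase and B. M. Waxman, *Dynamic Steiner tree problem*, SIAM J. Discrete Math., 4 (1991), pp. 369–384.

[12] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, and J. Vygen, *On the integrality gap of the prize-collecting Steiner forest LP*, in Proceedings of APPROX/RANDOM, LIPIcs 81, 2017, pp. 17:1–17:13. arXiv:1706.06565.

## A Proof of Lemma 9

**Proof :** Replacing $x$ by $x/t$, we may assume $t=1$. All integrals below are over $(\frac12,1]$.

Call a step function $p:(\frac12,1]\to[0,1]$ *$\xi$-admissible* if

$$\text{(i) }\ p(\lambda)\le\tfrac12\ \text{ whenever }\lambda>2\xi,\qquad\qquad\text{(ii) }\ \int p\le\xi .$$

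For $\xi\ge\frac14$, condition (i) implies (ii). This is clear if $\xi\ge\frac12$. Otherwise $\int p\le(2\xi-\frac12)+\frac12(1-2\xi)=\xi$.

We prove by induction on $|V|+|E|$ that the sets $F_\lambda$ can be chosen so that $p_e(\lambda)=\Pr[e\in F_\lambda]$ is $x_e$-admissible for every edge $e$.

Isolated vertices can be deleted, and a graph without edges is trivial. A nonempty simple graph with no $K_4$ minor has a vertex of degree at most two [6]. So one of the following two reductions applies.

**Parallel edges.** Let $e_1,e_2$ be parallel, with capacities $\xi_1\ge\xi_2$. Merge them into one edge $e$ of capacity $\xi=\xi_1+\xi_2$. This preserves $\kappa$. Induction gives sets $F_\lambda$ in which $e$ has a $\xi$-admissible function $p$.

It suffices to write $p=p_1+p_2$ with each $p_i$ being $\xi_i$-admissible. Whenever $e\in F_\lambda$, we then replace it by exactly one of the two edges, choosing $e_i$ with probability $p_i(\lambda)/p(\lambda)$.

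Put $g=\max\{p-\frac12,0\}$. Then $g\le p/2\le\frac12$, and $g$ vanishes for $\lambda>2\xi$.

*Suppose $\xi_1\ge\frac14$.* Let $p_2=g$ for $\lambda>2\xi_1$ and $p_2=0$ elsewhere. This function is at most $\frac12$ and is supported on an interval of length at most $2\xi_2$. So it is $\xi_2$-admissible. The function $p_1=p-p_2$ satisfies (i) for $\xi_1$, and hence (ii).

*Suppose $\xi_1<\frac14$.* Then $\int g\le\max\{\xi-\frac14,0\}\le\xi_2$. If $\int p/2\le\xi_2$, take $p_1=p_2=p/2$. Otherwise, let $p_2$ be the convex combination of $g$ and $p/2$ whose integral is $\xi_2$, and let $p_1=p-p_2$. Then $p_2\le\frac12$, $\ 0\le p_1\le p-g\le\frac12$, and $\int p_1\le\xi_1$. So both functions are admissible.

**A vertex of degree one or two in a simple graph.** Let $v$ have edges $e_1=uv$ and $e_2=vw$, with capacities $\xi_1\ge\xi_2$. Delete $v$ and add an edge $e=uw$ of capacity $\xi_2$. If $v$ has degree one, simply delete it, put $\xi_2=0$ and $p_e=0$, and ignore $e$ and $e_2$ below.

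The smaller graph is series-parallel and has the same $\kappa$ on its vertices. Apply induction to it. Whenever $e\in F_\lambda$, replace it by $e_1$ and $e_2$. In addition, add $e_1$ to $F_\lambda$ whenever $\lambda\le2\xi_1$.

We check admissibility. The edge $e_2$ has the function $p_e$. For $\lambda>2\xi_1\ge2\xi_2$ we have $p_{e_1}(\lambda)=p_e(\lambda)\le\frac12$, so $e_1$ satisfies (i). This implies (ii) if $\xi_1\ge\frac14$. If $\xi_1<\frac14$, then $p_{e_1}=p_e$, and $\int p_{e_1}\le\xi_2\le\xi_1$.

It remains to check connectivity. Pairs not containing $v$ stay connected. Suppose $\kappa(v,v')\ge\lambda$ for some $v'\ne v$. The cut around $v$ gives $\lambda\le\xi_1+\xi_2\le2\xi_1$, so $e_1\in F_\lambda$. If $v'=u$, we are done.

Otherwise, take any cut separating $u$ from $v'$. Moving $v$ to the side of $u$ does not increase its capacity, because $\xi_1\ge\xi_2$. The resulting cut separates $v$ from $v'$, so $\kappa(u,v')\ge\lambda$. Thus $F_\lambda$ connects $u$ to $v'$, and therefore connects $v$ to $v'$. □
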